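# Permutation Scan Statistics on Decision Diagrams: Approximation in Time $\exp(\tilde O(n^{1/5}))$ and Optimality of the Exponent under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scan statistic is the largest total of the observations over the members of a set family. When the null distribution is unknown, an exact test is obtained by permuting the observations. We study the problem of approximating the permutation p-value at a given threshold with relative error, for $n$ rational observations and a family given by a zero-suppressed binary decision diagram (ZDD). First, we prove that approximation within a factor $2^{n^{1-\eta}}$ is NP-hard for every fixed $\eta>0$. Under the randomized exponential time hypothesis (ETH), even a factor of two requires time $\exp(n^{1/5}/\mathrm{polylog}\,n)$. In contrast, the bootstrap p-value has a fully polynomial randomized approximation scheme. Then, we give a randomized algorithm that attains relative error $\varepsilon$ in time $\exp(O(\ell^{1/5}\log^6 n))$ times a polynomial in the input length and $1/\varepsilon$, where $\ell\le n$ bounds the size of the scanned sets. Thus, under randomized ETH, $1/5$ is the optimal exponent. The algorithm rests on a comparison between the permutation distribution and an adaptively stratified bootstrap.

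## 1 Introduction

### Background and Motivation

Suppose that a number is observed at each location of $V=\{1,\dots,n\}$, and that $\mathcal F\subseteq 2^V$ is a family of candidate clusters. The *combinatorial scan statistic* is the largest total of the observations over a set in $\mathcal F$ [Addario-Berry *et al.*, 2010]. To use it in a test, we need its upper tail under the null hypothesis.

[Ishihata and Maehara, 2019] made the family part of the input by representing it as a ZDD, which can hold exponentially many paths or connected regions. They showed that the exact p-value is #P-hard to compute, and gave an algorithm that is practical for about 50 locations.[^1] Their observations are binary and independent, with known probabilities. In applications, the observations are often real numbers with an unknown distribution. The standard exact test is then the *permutation test*, which reassigns the observed numbers to the locations uniformly at random [Kulldorff *et al.*, 2009].

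[Arias-Castro *et al.*, 2018] showed that the permutation scan test loses no asymptotic power for intervals in natural exponential families; however, they evaluate the p-value by simulation [Dwass, 1957]. Simulation needs about $1/p$ samples to estimate a p-value $p$, which is prohibitive for the small values that matter under multiple testing. [Vandin *et al.*, 2015] gave a fully polynomial approximation scheme for the permutational log-rank test; however, that statistic involves no maximization over a family. Small permutation p-values have also been estimated by geometric approximation [He *et al.*, 2019], multilevel splitting [Golikov *et al.*, 2026], and tail fitting [Peschel *et al.*, 2026]; these methods give no worst-case guarantee for scan statistics.

The closest general tool is the fully polynomial randomized approximation scheme (FPRAS) of [Arenas *et al.*, 2021] for counting the words accepted by a nondeterministic automaton. It applies directly when there are only a few distinct observed values. For general data, however, the natural automaton must remember which observations it has used, and it has $2^{\Theta(n)}$ states. We ask how much of this cost is inherent.

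[^1]: Their Theorem 2 also states that there is no FPRAS unless NP = RP. The reduction proves this for the complementary probability $1-p$. The p-value in that reduction is the probability of a DNF formula, which has an FPRAS [Karp *et al.*, 1989].

### Problem Formulation and Our Contribution

**Problem 1** (Permutation Scan Statistics)**.** The input consists of a ZDD $\mathcal D$ for $\mathcal F\subseteq2^V$, rational data $x_1\ge\dots\ge x_n$, rational thresholds $t_0,\dots,t_n$, and $\varepsilon\in(0,1)$. For a uniformly random permutation $\pi$, let

$$p=P\Big(\sum_{i\in S}x_{\pi(i)}\ge t_{|S|}\text{ for some }S\in\mathcal F\Big).\tag{1}$$

The task is to output a number in $[(1-\varepsilon)p,(1+\varepsilon)p]$ with probability at least $3/4$.

Equal thresholds give the usual scan statistic, and unequal ones allow a normalization by $|S|$. Let $\ell\ge1$ be an upper bound on the sizes of the sets in $\mathcal F$. We prove the following results.

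1. Approximating $p$ within $2^{n^{1-\eta}}$ is NP-hard for every fixed $\eta>0$. Under randomized ETH, approximating it within a factor of two requires time $\exp(n^{1/5}/\mathrm{polylog}\,n)$ (Section 3).
2. Problem 1 can be solved in time $\exp(O(\ell^{1/5}\log^6n))$ times a polynomial in the input length and $1/\varepsilon$, however small $p$ is (Section 4).

To our knowledge, neither a subexponential approximation scheme nor hardness of approximation was known for this problem. As a by-product, we obtain an FPRAS for the bootstrap p-value, in which the data are drawn with replacement (Section 4.7). The hardness is therefore caused by sampling without replacement.

Our main technical contribution is Theorem 9, which compares $p$ with a tail probability under a bootstrap inside $\beta$ bins of the sorted data. An automaton for this bootstrap has $n^{O(\beta)}$ states per ZDD node. The following informal calculation explains the exponent. For evenly spaced data in $[0,1]$, resampling changes the partial sums in a bin by about $\sqrt{n/\beta}/\beta$. This change matters only in proportion to how much the fraction of selected observations drops across the bin, and these drops total about one. The error $\sqrt n\,\beta^{-3/2}$ balances the cost $\beta$ at $\beta=n^{1/5}$.

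These results concern asymptotic complexity. The logarithmic factors are large, and we make no claim of practical efficiency.

## 2 Preliminaries — ZDD and Approximate Counting

We write $[n]=\{1,\dots,n\}$ and $z(A)=\sum_{j\in A}z_j$. We assume $n\ge2$, and $\log$ has base two. An algorithm approximates $Z$ *within $\Gamma$* if its output lies in $[Z/\Gamma,\Gamma Z]$ with probability at least $3/4$. We amplify this probability by taking medians whenever needed.

A *ZDD* [Minato, 1993] is a rooted directed acyclic graph with terminals $\top$ and $\bot$. Every other node has a label in $V$, a 0-arc, and a 1-arc, and the labels increase along paths. Each path from the root to $\top$ represents the set of labels at which it takes a 1-arc. A ZDD $\mathcal D$ yields a layered deterministic automaton with $O(n|\mathcal D|)$ states that accepts the indicator vectors of the represented sets. Conversely, such an automaton can be converted into a ZDD in polynomial time.

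**Fact 2** ([Arenas *et al.*, 2021])**.** There is an FPRAS for the number of words of length $n$ accepted by a given nondeterministic finite automaton, where $n$ is given in unary.

The next lemma is due to [Sinclair and Jerrum, 1989]. We recall the argument because our $\Gamma$ is superpolynomial.

**Lemma 3.** Let $\mathcal L\subseteq[n]^n$, and let $N(u)$ be the number of words in $\mathcal L$ with prefix $u$. Suppose that a procedure approximates any requested $N(u)$ within $\Gamma$. Then $|\mathcal L|$ can be approximated within $1+\varepsilon$ using $\mathrm{poly}(n,\Gamma,1/\varepsilon)$ calls and additional time.

*Proof.* Store each answer $\tilde N(u)$ when it is first requested. By amplification, we may assume that all answers are correct. In the tree of prefixes with $N(u)>0$, give the edge from $u$ to its parent the weight $\tilde N(u)$, using weight one at the leaves.

The weighted degrees in the subtree of a non-root node $u$ total at most $2n\Gamma N(u)\le2n\Gamma^2\tilde N(u)$. Hence the lazy random walk has conductance at least $1/(4n\Gamma^2)$. Its stationary probabilities are at least $1/(2n^{n+1}\Gamma^2)$, so it mixes in $\mathrm{poly}(n,\Gamma)$ steps. The stationary distribution gives the leaves equal masses, totaling at least $1/(2n\Gamma)$.

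We can therefore sample almost uniformly from $\mathcal L$, and likewise from the words with any given prefix. The reduction from counting to sampling [Jerrum *et al.*, 1986] completes the proof. $\square$

*Randomized ETH* implies, by the sparsification lemma [Impagliazzo *et al.*, 2001], that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. We use the hypothesis only in this form.

## 3 Hardness of the Problem

**Theorem 4.** The following statements hold even if the data are integers in $[0,n^2]$, all sets in $\mathcal F$ have the same size, and $|\mathcal D|$ is polynomial in $n$.

(a) For every fixed $\eta>0$, no randomized polynomial-time algorithm approximates $p$ within $2^{n^{1-\eta}}$ unless NP = RP.

(b) There is a constant $\kappa$ such that, under randomized ETH, no randomized algorithm approximates $p$ within $2$ in time $\exp(n^{1/5}/\log^\kappa n)\,\mathrm{poly}(n)$.

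The reduction associates a product distribution with each truth assignment. Its expected histogram agrees with the histogram of the data exactly when the assignment is satisfying. We need two standard estimates on histograms.

**Lemma 5.** Let $Y_1,\dots,Y_m$ be independent random letters in $[L]$, and let $\mu$ be the expectation of their histogram.

(i) If $\mu$ is integral, the histogram equals $\mu$ with probability at least $(e\sqrt m)^{-L}$.

(ii) If $\mu$ and $h$ are positive vectors, the histogram equals $h$ with probability at most $\exp(-\sum_y(\sqrt{h_y}-\sqrt{\mu_y})^2)$.

*Proof.* (i) Form a matrix with $\mu_y$ copies of the column $(P(Y_i=y)/\mu_y)_i$ for each $y$ with $\mu_y>0$. It is doubly stochastic, so its permanent is at least $m!/m^m\ge e^{-m}$ [Egorychev, 1981; Falikman, 1981]. The permanent equals the required probability times $\prod_y\mu_y!/\mu_y^{\mu_y}$. Now use $a!\le e\sqrt a\,(a/e)^a$.

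(ii) For any positive $z_y$, Markov's inequality for $\prod_iz_{Y_i}$ bounds the probability by $\exp(\sum_y(\mu_y(z_y-1)-h_y\ln z_y))$. Take $z_y=\sqrt{h_y/\mu_y}$ and use $\ln z\ge1-1/z$. $\square$

*Proof of Theorem 4.* We use the quasi-linear PCP theorem [Dinur, 2007; Ben-Sasson and Sudan, 2008]. It transforms a 3-CNF formula with $m$ clauses, in polynomial time, into one with $d$ clauses, where $m\le d\le m\log^{O(1)}m$. A satisfiable formula remains satisfiable. Otherwise, every assignment violates at least $\gamma d$ clauses, for an absolute constant $\gamma>0$.

Append two fresh variables to each clause, so that it has five literal occurrences and there are at most $5d$ variables. Let $\tau_j(\sigma)$ be the number of true occurrences in clause $j$ under an assignment $\sigma$. In the satisfiable case, some $\sigma$ has $\tau_j(\sigma)=3$ for all $j$. In the unsatisfiable case, every $\sigma$ has $\tau_j(\sigma)\ne3$ for at least $\gamma d$ clauses.

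**Blocks.** Let $L=2d+2$, and let $c$ be a positive integer to be chosen later. For $a,y\in[L]$, define

$$u_a(y)=\max\{a,y\},\qquad k(a)=\sum_{y=a+1}^Ly,\qquad M(a)=\sum_{y=1}^Lu_a(y)=a^2+k(a).$$

A *block* with parameter $a$ consists of $cM(a)$ consecutive locations, of which exactly $ck(a)$ must be selected. Checking the cases $y<a$, $y=a$, $y=a+1$, and $y>a+1$ gives

$$(u_{a+2}+3u_a)-(u_{a-1}+3u_{a+1})=\mathbf 1_{a+1}-\mathbf 1_a,\tag{2}$$

where $\mathbf 1_a$ is the $a$-th unit vector.

Each occurrence in clause $j$ receives a segment of locations, which can be divided into four blocks in two ways. With $a=2j$, the *true layout* has parameters $(a+2,a,a,a)$, and the *false layout* has parameters $(a-1,a+1,a+1,a+1)$. Since $M$ and $k$ are quadratic in $a$, both layouts have the same length and select the same number of locations. We place the segments of each variable consecutively. In total, there are $20d$ blocks and $n=\Theta(cd^3)$ locations.

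An assignment $\sigma$ determines a layout for every segment. Let $\mathcal F_\sigma$ consist of the sets that select the prescribed number of locations from each block, and put

$$h^\sigma=c\sum_{\text{blocks}}u_a,\qquad C_\sigma=\prod_{\text{blocks}}M(a)^{cM(a)}a^{-ca^2}.$$

The *reference blocks* are those of three true and two false layouts for each clause. Define $h$ and $C$ by the same formulas over the reference blocks. By Eq. (2),

$$h^\sigma-h=c\sum_{j=1}^d(\tau_j(\sigma)-3)(\mathbf 1_{2j+1}-\mathbf 1_{2j}).\tag{3}$$

**The family.** Grouping the blocks by variable, write $C_\sigma=\prod_vC_v(\sigma_v)$. The *weight* of the value $b$ of variable $v$ is $\lfloor\log C_v(b)\rfloor$. Call $\sigma$ *allowed* if its total weight is at most $\log C$. Every $\sigma$ with $C_\sigma=C$ is allowed, and every allowed $\sigma$ satisfies $C_\sigma\le2^{5d}C$. Let $\mathcal F$ be the union of $\mathcal F_\sigma$ over the allowed $\sigma$.

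A deterministic automaton recognizes $\mathcal F$ as follows. While reading the segments of a variable, it counts the selected locations and records which of the two values remain consistent. It then adds the least weight of a consistent value to a counter, or rejects if there is none. It accepts if the final counter is at most $\log C$. The counter stays in $[0,2n\log L]$, so we obtain a ZDD in time polynomial in $n$.

**The data.** Let $g_y$ be $cy$ times the number of reference blocks with parameter less than $y$, and let $Z=\prod_yy^{g_y}$. The data consist of $h_y$ copies of $\lfloor n\log y\rfloor$ for each $y\in[L]$. The threshold is $t=\sum_yg_y\lfloor n\log y\rfloor$.

A random permutation induces a uniformly random word $Y\in[L]^n$ with histogram $h$. Let $N$ be the number of such words, and let $p_0=C/(ZN)$. This number is computable in time polynomial in $n$.

For an assignment $\sigma$, let $a_i$ be the parameter of the block containing location $i$. Define the product distribution $Q_\sigma(Y)=\prod_iu_{a_i}(Y_i)/M(a_i)$. A set $S\in\mathcal F_\sigma$ omits $ca^2$ locations from a block with parameter $a$. Since $\prod_{i\in S}Y_i\prod_{i\notin S}a_i\le\prod_iu_{a_i}(Y_i)$, we have

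$$\prod_{i\in S}Y_i\le C_\sigma Q_\sigma(Y),\tag{4}$$

with equality if $S=\{i:Y_i>a_i\}$.

**The satisfiable case.** Choose $\sigma$ with all $\tau_j(\sigma)=3$. Its blocks are the reference blocks, so it is allowed. Draw $Y$ from $Q_\sigma$, and let $S=\{i:Y_i>a_i\}$. In each block, the size of $S$ is binomial with mode $ck(a)$. Hence $S\in\mathcal F_\sigma$ with probability at least $(n+1)^{-20d}$.

Conditionally on any such $S$, the letters are independent. Their expected histogram is $g$ on $S$ and $h-g$ outside $S$. By Lemma 5(i), both histograms are attained with probability at least $(e\sqrt n)^{-2L}$. Every resulting word has histogram $h$, has total $t$ on $S$, and satisfies $Q_\sigma(Y)=Z/C$ by Eq. (4). Counting these words gives

$$p\ge(n+1)^{-20d}(e\sqrt n)^{-2L}\,p_0.\tag{5}$$

**The unsatisfiable case.** Suppose that a word $Y$ has total at least $t$ on some $S\in\mathcal F_\sigma$, where $\sigma$ is allowed. Since $t\ge n\log Z-n$, we have $\prod_{i\in S}Y_i\ge Z/2$. By Eq. (4), $Q_\sigma(Y)\ge2^{-5d-1}Z/C$.

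By Eq. (3), $h^\sigma$ and $h$ differ by at least $c$ in at least $2\gamma d$ coordinates. All their coordinates lie in $[1,20cdL]$. By Lemma 5(ii), the words with histogram $h$ therefore have $Q_\sigma$-mass at most $\exp(-\gamma c/(40L))$. Summing over at most $2^{5d}$ assignments gives

$$p\le2^{10d+1}\exp(-\gamma c/(40L))\,p_0.\tag{6}$$

**Parameters.** The ratio between the bounds in Eq. (5) and Eq. (6) is $\exp(\Omega(c/d)-O(d\log n))$.

For (a), take $c=d^K$. Then $n=\Theta(d^{K+3})$ and the ratio is $\exp(\Omega(d^{K-1}))$. For a sufficiently large constant $K$, this eventually exceeds $2^{2n^{1-\eta}}$. An approximation would put 3-SAT in BPP, which implies NP = RP.

For (b), take $c=d^2\lceil\log d\rceil^2$. The ratio tends to infinity, while $n\ge m$ and $n^{1/5}\le m\log^{O(1)}m$. For sufficiently large $\kappa$, an approximation would decide 3-SAT in time $2^{o(m)}$. $\square$

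The hard instances necessarily have small p-values, since simulation takes time polynomial in the input length and $1/p$.

## 4 Approximation Algorithm

**Theorem 6.** Problem 1 can be solved in time $\exp(O(\ell^{1/5}\log^6n))$ times a polynomial in the input length and $1/\varepsilon$.

We first reduce the problem to a rough estimate on small integer data, using known techniques. The new part is the rough estimate, which occupies Sections 4.2–4.5.

### 4.1 Reduction to a Rough Estimate

Call an instance *uniform* if all its sets have the same size $k$. It suffices to approximate uniform instances within $\exp(O(k^{1/5}\log^6n))$, in that amount of time multiplied by a polynomial in the input length.

To see this, fix $\pi(1),\dots,\pi(i)$. For each state $\alpha$ in layer $i$ of the automaton for $\mathcal F$ and each $k'$, compute the largest total of a $k'$-subset of $[i]$ that leads to $\alpha$. This is a longest-path computation. The event in Eq. (1) then becomes a union of uniform instances on the remaining locations and data, one for each triple $(\alpha,k',k)$ with $k\le\ell$. The sum of their probabilities approximates the probability of the union within a polynomial factor. Lemma 3 now applies to the set of permutations in the event.

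From now on, $\mathcal F$ is a nonempty family of $k$-sets with threshold $t$. We assume $1\le k<n$, since the other cases are trivial. We call the indices of the data *ranks*. For a $k$-set $A$ of ranks, the ranks in $A\triangle[k]$ are *misplaced*.

A *witness* is a nonempty set $W$ of permutations together with a set $S_\pi\in\mathcal F$ for each $\pi\in W$. We write $A_\pi=\pi(S_\pi)$.

**Lemma 7** (Repair)**.** In a witness $W$, mark at most $a$ misplaced ranks of each $A_\pi$. There is an at most $n^{2a}$-to-one map $\pi\mapsto\pi'$ on $W$ such that every misplaced rank of $\pi'(S_\pi)$ is an unmarked misplaced rank of $A_\pi$.

*Proof.* There are equally many misplaced ranks inside and outside $[k]$. As long as a marked rank is misplaced, transpose it with a misplaced rank on the other side. This corrects both. At most $n^{2a}$ permutations are products of at most $a$ transpositions. $\square$

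We round the data in the manner of [Dyer, 2003]. Let $w_j=|x_j-x_k|$ and $B=x([k])-t$. For a $k$-set $A$, the condition $x(A)\ge t$ is equivalent to $w(A\triangle[k])\le B$. If $B<0$, then $p=0$. If $B=0$, replace it by a positive number below every positive $w_j$, which preserves the event. Rescale so that $B$ equals $H:=n^2$.

Now *replace* $x_j$ by $\min\{\lfloor w_j\rfloor,H+2\}$ for $j\le k$, and by the negative of this number for $j>k$. The new $x$ is a nonincreasing integer vector. For any vector $z$ that is nonnegative on $[k]$ and nonpositive elsewhere, define

$$\mathrm{cost}_z(A)=z([k])-z(A)=\sum_{j\in A\triangle[k]}|z_j|.\tag{7}$$

Let $r(b)$ be the probability that $\mathrm{cost}_x(\pi(S))\le b$ for some $S\in\mathcal F$. We keep $p$ for the p-value before rounding.

**Lemma 8.** $p\le r(H)\le r(H+1)\le n^2p$.

*Proof.* Only the last inequality needs a proof. If $\mathrm{cost}_x(A)\le H+1$, no misplaced rank was truncated. Since $w_k=0$, we have $w(A\triangle[k])\le H+n$. If this sum exceeds $H$, one of its terms exceeds $n$. Mark that rank and apply Lemma 7 with $a=1$. $\square$

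The *profile* of a witness is the vector $s$, where $s_j$ is the fraction of $\pi\in W$ with $j\in A_\pi$. The average of $\mathrm{cost}_z(A_\pi)$ over $W$ is $z([k])-\langle s,z\rangle$. We can permute the entries of the profile arbitrarily without changing $|W|$: compose every $\pi$ with one fixed permutation of the ranks, and keep $S_\pi$. We call this operation *relabeling*.

### 4.2 Stratified Bootstrap

Cut $[k]$ and $[n]\setminus[k]$ into maximal intervals on which either $x$ is zero or $R\le|x_j|<2R$ for a power of two $R$. There are $O(\log n)$ such intervals. Cut each of them into intervals whose sizes are distinct powers of two. We call the resulting $O(\log^2n)$ intervals *groups*.

A group $G$ has *scale* $R_G=R$, with $R_G=1$ if $x$ is zero on $G$. For an interval $I\subseteq G$, define

$$\omega(I)=\Big(\max_{j\in I}x_j-\min_{j\in I}x_j\Big)\Big/R_G\in[0,1].$$

A *type* $T$ consists of a partition of every group into intervals, called *bins*, and an integer $0\le k_J\le|J|$ for each bin $J$, with $\sum_Jk_J=k$. A set $A$ *has type $T$* if $|A\cap J|=k_J$ for all $J$. For a union $U$ of bins, the density $\rho(U)=|A\cap U|/|U|$ is determined by $T$.

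For a bin $J$, consider the intervals $U$ in the same group that are unions of bins and satisfy $|U|\ge|J|$. Let $\rho^+(J)$ be the least $\rho(U)$ among those lying entirely before $J$, or $1$ if there are none. Let $\rho^-(J)$ be the greatest $\rho(U)$ among those lying entirely after $J$, or $0$ if there are none. Put

$$\delta(J)=\max\{0,\ \rho^+(J)-\rho(J),\ \rho(J)-\rho^-(J)\}.$$

Let $\Lambda=\lceil\sqrt{8\log n}\rceil$, and let $\beta=\Theta(k^{1/5}\log^3n)$ be an integer, with a sufficiently large absolute constant. A type is *admissible* if it has at most $\beta$ bins and

$$\omega(J)\,\delta(J)\sqrt{|J|}\le3\Lambda\quad\text{for every bin }J.\tag{8}$$

There are at most $(n+1)^{2\beta}$ admissible types.

Given a type, we resample the data independently in each bin $J$. Draw $|J|$ ranks from $J$ with replacement, and let $(y_j)_{j\in J}$ be their $x$-values in nonincreasing order. Then restore the total of the bin by setting

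$$\hat y_j=y_j-\frac{y(J)-x(J)}{|J|}\qquad(j\in J).$$

The shift is at most $R_G\,\omega(J)$ in absolute value. Thus $\hat y_j$ has the same sign as $x_j$, and Eq. (7) applies to $\hat y$. If a vector $s$ has mean $\rho(J)$ on $J$, then

$$\sum_{j\in J}s_j(\hat y_j-x_j)=\sum_{j\in J}(s_j-\rho(J))(y_j-x_j).\tag{9}$$

With $\pi$ uniform and independent of $y$, define

$$q(T)=P\big(\text{for some }S\in\mathcal F,\ \pi(S)\text{ has type }T\text{ and }\mathrm{cost}_{\hat y}(\pi(S))\le H+1\big).$$

**Theorem 9.** For every nonempty family of $k$-sets,

$$n^{-O(\beta)}\,r(H)\le\max_{T\text{ admissible}}q(T)\le\exp(O(\beta\log^3n))\,r(H+1).$$

The implied constants are absolute, and the theorem does not depend on how the family is represented.

### 4.3 Choice of the Bins

Call a set $A$ of ranks *regular* if

$$|A\cap I'|\le|A\cap I|+\Lambda\sqrt m$$

whenever $I$ and $I'$ are disjoint intervals of the same size $m$ and $I$ precedes $I'$. Let $E$ be the event whose probability is $r(H)$. Fix an order on $\mathcal F$. We make $E$ a witness by taking $S_\pi$ to be the first maximizer of $x(\pi(S))$.

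**Lemma 10.** For at least half of the permutations $\pi\in E$, the set $A_\pi$ is regular.

*Proof.* Suppose that $j<j'$, $j\notin A_\pi$, and $j'\in A_\pi$. Transposing these ranks increases the total of $S_\pi$ by $x_j-x_{j'}\ge0$, and increases no other total by more. Hence the new permutation belongs to $E$ and has the same first maximizer. Consequently, the number of $\pi\in E$ with $A_\pi=A$ does not decrease when an element of $A$ is replaced by an earlier rank.

Fix $I$ and $I'$, and pair their elements in order. Draw $\pi$ uniformly from $E$. Condition on which pairs contain exactly one element of $A_\pi$, and on $A_\pi$ outside these pairs. Give each of these pairs the sign $+1$ if its earlier element is selected, and $-1$ otherwise. The signs sum to $|A_\pi\cap I|-|A_\pi\cap I'|$.

By the first paragraph, the signs have an increasing density with respect to the uniform distribution. Increasing and decreasing functions of independent signs are negatively correlated [Harris, 1960]. Thus the sum is below $-\Lambda\sqrt m$ with no greater probability than for uniform signs. Hoeffding's inequality bounds this probability by $e^{-\Lambda^2/2}\le n^{-4}$. There are at most $n^3$ pairs of intervals. $\square$

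The next construction is an adaptive dyadic subdivision, as in [Birman and Solomjak, 1967].

**Lemma 11.** Every regular $k$-set $A$ has an admissible type.

*Proof.* Write $\rho(I)=|A\cap I|/|I|$ for every interval $I$. Fix a group $G$. Its *dyadic intervals* are those obtained by repeated halving. For a dyadic interval $I$, let $I^+$ and $I^-$ be the adjacent dyadic intervals of the same size before and after $I$. If one of them does not exist in $G$, regard it as empty and set $\rho(I^+)=1$ or $\rho(I^-)=0$, respectively. Put

$$\omega^*(I)=\omega(I^+\cup I\cup I^-),\qquad\delta^*(I)=\max\{0,\ \rho(I^+)-\rho(I),\ \rho(I)-\rho(I^-)\}.$$

Call $I$ *heavy* if $\omega^*(I)\delta^*(I)\sqrt{|I|}>2\Lambda$. No singleton is heavy. Starting with $G$, halve heavy intervals until none remains. The resulting intervals are the bins.

**The number of bins.** List the dyadic intervals of size $m$ in $G$ as $I_1,\dots,I_N$. Put $\rho_i=\rho(I_i)$, $\rho_{N+1}=0$, $\theta=\Lambda/\sqrt m$, and $a=\lceil k^{1/5}\rceil$. Regularity gives $\rho_{i'}\le\rho_i+\theta$ for $i\le i'$. Since $|A|=k$, it follows that

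$$\rho_i\le\min\{1,k/(am)\}+\theta\le k^{2/5}/\sqrt m+\theta\qquad(a\le i\le N).$$

Suppose that there are $b$ indices $i\in[a,N]$ whose drop $\rho_i-\rho_{i+1}$ exceeds $2\theta$, and let $\Delta$ be the sum of these drops. From the end of one such drop to the start of the next, the density rises by at most $\theta$. Telescoping gives

$$\Delta\le k^{2/5}/\sqrt m+b\theta\le k^{2/5}/\sqrt m+\Delta/2.$$

If $I_i$ is heavy and $i>a$, then $\delta^*(I_i)$ is one of these drops. Each drop is used at most twice. Over these heavy intervals, the sum of $\delta^*$ is therefore at most $4k^{2/5}/\sqrt m$. The sum of $\omega^*$ is at most $3$, because each gap between consecutive data values is counted at most three times. If there are $u$ such intervals, the Cauchy–Schwarz inequality gives

$$u\sqrt{2\theta}\le\sum\sqrt{\omega^*\delta^*}\le\big(12k^{2/5}/\sqrt m\big)^{1/2}.$$

Hence $u=O(k^{1/5})$. Including the first $a$ intervals, each group has $O(k^{1/5})$ heavy intervals of each size. Summing over sizes and groups gives at most $\beta$ bins.

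**Condition (8).** Let $J$ be a bin of size $m$. If $J^+$ is empty or is a union of bins, then $\rho^+(J)-\rho(J)\le\delta^*(J)$. Since $J$ is not heavy, $\omega(J)(\rho^+(J)-\rho(J))\sqrt m\le2\Lambda$.

Otherwise, $J^+$ lies in a larger bin $U$, and $J$ is an initial part of $U^-$. Applying regularity to the size-$m$ pieces of $U^-$ gives $\rho(U^-)\le\rho(J)+\Lambda/\sqrt m$. Therefore

$$\rho^+(J)-\rho(J)\le\rho(U)-\rho(J)\le\delta^*(U)+\Lambda/\sqrt m.$$

We have $\omega(J)\le\omega^*(U)\le1$ and $m\le|U|$, and $U$ is not heavy. It follows that $\omega(J)(\rho^+(J)-\rho(J))\sqrt m\le3\Lambda$.

The bound for $\rho(J)-\rho^-(J)$ is symmetric. If $J^-$ lies in a larger bin $U$, then $J$ is a final part of $U^+$, and $\rho(J)\le\rho(U^+)+\Lambda/\sqrt m$. $\square$

### 4.4 From Permutation to Bootstrap

*Proof of the lower bound in Theorem 9.* By Lemmas 10 and 11, there are an admissible type $T$ and a witness $W\subseteq E$ such that every $A_\pi$ has type $T$ and

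$$|W|/n!\ge\tfrac12(n+1)^{-2\beta}\,r(H).$$

Relabel within the bins so that the profile $s$ is nonincreasing on each bin. This preserves the type. By the rearrangement inequality, the average of $\mathrm{cost}_x(A_\pi)$ remains at most $H$.

Each bin $J$ now consists of an initial part $J'$ on which $s_j\ge\rho(J)$ and a final part $J''$ on which $s_j<\rho(J)$. Call $y$ *favorable* if, in every bin, $y_j\ge x_j$ on $J'$ and $y_j\le x_j$ on $J''$. For a favorable $y$, Eq. (9) gives $\langle s,\hat y\rangle\ge\langle s,x\rangle$. Since $\hat y([k])=x([k])$, the average of $\mathrm{cost}_{\hat y}(A_\pi)$ is at most $H$. These costs are nonnegative, so at least a fraction $1/(H+1)$ of them are at most $H+1$.

It remains to bound the probability that $y$ is favorable. Fix a bin, and let $a=|J'|$. The number of draws in $J'$ is binomial with mode $a$, so it equals $a$ with probability at least $1/(n+1)$. Condition on this event.

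We have $y_j\ge x_j$ on $J'$ whenever, for every $i$, the $i$-th smallest rank drawn from $J'$ is at most the $i$-th rank of $J'$. Such sequences are the parking functions, and there are $(a+1)^{a-1}$ of them among $a^a$ sequences [Konheim and Weiss, 1966]. Their proportion is at least $1/(n+1)$. The same argument, with the order reversed, applies independently to $J''$.

Thus $y$ is favorable with probability at least $(n+1)^{-3\beta}$, and

$$q(T)\ge\frac{(n+1)^{-5\beta}}{2(H+1)}\,r(H).\qquad\square$$

### 4.5 From Bootstrap to Permutation

In the other direction, we must control unusual resamples as well as typical ones. We measure the resampling error in a bin by

$$K_J=\max_{v\in\mathbb R}\big|\,|\{j\in J:y_j>v\}|-|\{j\in J:x_j>v\}|\,\big|,$$

and put $\xi_G=\sum_{J\subseteq G}\omega(J)\delta(J)K_J$. The next lemma shows that sorting the profile recovers the gain from resampling, apart from an amount $R_G\xi_G$.

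**Lemma 12.** Let $s\in[0,1]^n$ have mean $\rho(J)$ on each bin $J$. Let $s^*$ be obtained by sorting $s$ in nonincreasing order within each group. Then, for every resample $y$ and every group $G$,

$$\sum_{j\in G}s_j\hat y_j\le\sum_{j\in G}s_j^*x_j+R_G\xi_G.$$

*Proof.* Let $P_v=\{j\in G:x_j>v\}$ and $f(v)=s^*(P_v)-s(P_v)$. Since $P_v$ is an initial part of $G$, the number $s^*(P_v)$ is the largest $s$-mass of a subset of $G$ of size $|P_v|$. In particular, $f\ge0$. Also,

$$\sum_{j\in G}(s_j^*-s_j)x_j=\int_{\mathbb R}f(v)\,dv.\tag{10}$$

For a bin $J\subseteq G$, let $V_J=[\min_Jx,\max_Jx)$. These real intervals are disjoint, and $V_J$ has length $R_G\,\omega(J)$. By Eq. (9),

$$\sum_{j\in J}s_j(\hat y_j-x_j)=\int_{V_J}e_J(v)\,dv,\qquad e_J(v)=\sum_{j\in J}(s_j-\rho(J))\big(\mathbf 1[y_j>v]-\mathbf 1[x_j>v]\big).$$

We claim that $e_J(v)\le f(v)+\delta(J)K_J$ for $v\in V_J$. Integrating, summing over the bins, and using Eq. (10) then proves the lemma.

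For $v\in V_J$, the set $P_v$ contains all ranks of $G$ before $J$ and none after $J$. The sets $\{j\in J:y_j>v\}$ and $\{j\in J:x_j>v\}$ are initial parts of $J$, so one contains the other. Let $D$ be their difference. Then $|D|\le K_J\le|J|$.

Suppose that the first set is the larger. Then $D\cap P_v=\emptyset$ and $e_J(v)=s(D)-|D|\rho(J)$. It suffices to show that

$$s(D)\le|D|\rho^+(J)+f(v).$$

This is immediate if $\rho^+(J)=1$. Otherwise, an interval $U\subseteq P_v$ with $|U|\ge|D|$ has density $\rho^+(J)$. Its $|D|$ ranks with the smallest entries of $s$ have mass at most $|D|\rho^+(J)$. Replacing them by $D$ increases the mass of $P_v$ by at most $f(v)$, which proves the inequality.

Suppose that the second set is the larger. Then $D\subseteq P_v$ and $e_J(v)=|D|\rho(J)-s(D)$. It suffices to show that

$$s(D)\ge|D|\rho^-(J)-f(v).$$

This is immediate if $\rho^-(J)=0$. Otherwise, an interval $U\subseteq G\setminus P_v$ with $|U|\ge|D|$ has density $\rho^-(J)$. Replace $D$ in $P_v$ by the $|D|$ ranks of $U$ with the largest entries, and argue as before. $\square$

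*Proof of the upper bound in Theorem 9.* Fix an admissible type $T$ and a resample $y$. Let $W$ be the set of permutations for which the event defining $q(T)$ holds. If $W$ is nonempty, choose a corresponding $S_\pi$ for each $\pi\in W$. The profile $s$ has mean $\rho(J)$ on each bin.

Split the sum in Eq. (7) by groups. Let $c_G\ge0$ be the average contribution of $G$ to $\mathrm{cost}_{\hat y}(A_\pi)$. Then $\sum_Gc_G\le H+1$.

Relabel within the groups so that the profile becomes $s^*$. Each group lies inside or outside $[k]$, and $\hat y(G)=x(G)$. Thus Lemma 12 shows that the average contribution of $G$ to $\mathrm{cost}_x(A_\pi)$ is now at most $c_G+R_G\xi_G$.

The number $\mu_G$ of misplaced ranks in $G$ is determined by $T$, and relabeling has not changed it. For every $\pi$, mark $\min\{\mu_G,\lceil\xi_G\rceil\}$ misplaced ranks in each group, and apply Lemma 7. If $x$ is zero on $G$, or if all its misplaced ranks are marked, the contribution of $G$ becomes zero. Otherwise, it decreases by at least $R_G\xi_G$. In both cases, its average becomes at most $c_G$.

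The repaired costs are nonnegative integers with average at most $H+1$. At least a fraction $1/(H+2)$ of them are therefore at most $H+1$. We marked at most $\beta+\sum_G\xi_G$ ranks per permutation, so

$$\frac{|W|}{n!}\le(H+2)\,n^{2\beta}\,r(H+1)\prod_Jn^{2\omega(J)\delta(J)K_J}.\tag{11}$$

We now average over $y$. The variables $K_J$ are independent. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] gives $P(K_J>a)\le2e^{-2a^2/|J|}$. Hence

$$\mathbb E\,e^{K_J^2/|J|}\le1+\int_0^\infty2e^{-u}\,du=3.$$

By Eq. (8),

$$2\omega(J)\delta(J)K_J\ln n\le\frac{6\Lambda K_J\ln n}{\sqrt{|J|}}\le9\Lambda^2\ln^2n+\frac{K_J^2}{|J|}.$$

Each factor of the product in Eq. (11) thus has expectation $\exp(O(\log^3n))$. There are at most $\beta$ factors, and the left-hand side has expectation $q(T)$. $\square$

### 4.6 p-Value of Permutation Scan Statistics

It remains to evaluate $q(T)$. This is where we use the ZDD.

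**Algorithm 1** Rough estimate for a uniform instance

```
1: Round the data and form the groups (return 0 if B < 0)
2: for each admissible type T do
3:     Construct an automaton for the event defining q(T)
4:     Approximate q(T) within 2 by Fact 2
5: end for
6: return the largest estimate
```

*Proof of Theorem 6.* Fix a type $T$. Let $u\in[n]^n$ be uniform among the words that have exactly $|J|$ letters in each bin $J$. There are $n!\prod_J(|J|^{|J|}/|J|!)$ such words. Assigning to each location $i$ the bin of $u_i$ and the value $x_{u_i}$ gives the same joint distribution as assigning it the bin of $\pi(i)$ and the value $y_{\pi(i)}$.

A nondeterministic automaton reads $u$ and guesses $S$, following the automaton for $\mathcal F$. For each bin, it records the number of letters read, the number selected, and the sum $\Sigma_J$ of the values read. It also records the sum $\Sigma$ of all selected values. It accepts if $S\in\mathcal F$, the two counts equal $|J|$ and $k_J$ in every bin, and

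$$x([k])-\Sigma+\sum_J\rho(J)\big(\Sigma_J-x(J)\big)\le H+1.$$

The left-hand side is the cost after centering. Hence $q(T)$ is the number of accepted words divided by the number of words above.

All recorded numbers are integers of absolute value $O(n^3)$. The automaton therefore has $|\mathcal D|\,n^{O(\beta)}$ states, and Algorithm 1 takes time $n^{O(\beta)}$ times a polynomial in the input length. By Lemma 8 and Theorem 9, it approximates $p$ within

$$\exp(O(\beta\log^3n))=\exp(O(k^{1/5}\log^6n)).$$

The reduction in Section 4.1 completes the proof. $\square$

### 4.7 Bootstrap p-Value

When the data are drawn with replacement, the known techniques of Section 4.1 suffice.

**Proposition 13.** If $\pi$ in Eq. (1) is a uniformly random map from $V$ to $[n]$, then $p$ has an FPRAS.

*Proof.* The prefix reduction of Section 4.1 applies, except that all $n$ data values remain available. By Lemma 3, it suffices to approximate a uniform instance within a polynomial factor.

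Put $w_j=x_1-x_j$ and $B=kx_1-t$. The event is that $\sum_{i\in S}w_{\pi(i)}\le B$ for some $S\in\mathcal F$. Handle $B\le0$ as before, and rescale so that $B=n^2$. Replacing $w_j$ by $\min\{\lfloor w_j\rfloor,n^2+1\}$ enlarges the event.

For every added map, some $S$ has unrounded sum in $(n^2,n^2+n]$. One of its terms exceeds $n$, and changing that draw to rank $1$ gives a map in the original event. Thus the probability grows by a factor of at most $n^2$. The rounded event is recognized by an automaton of polynomial size that guesses $S$ and records its sum. Fact 2 applies. $\square$

## 5 Conclusion

We considered the relative approximation of permutation p-values for scan statistics over a family given by a ZDD. The problem is NP-hard, although its bootstrap counterpart has an FPRAS. It can nevertheless be solved in randomized time $\exp(O(n^{1/5}\log^6n))$ times a polynomial in the input length and $1/\varepsilon$. Under randomized ETH, the exponent $1/5$ cannot be lowered.

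Our reduction designs both the family and the data. It remains open whether the same lower bound holds for rank data $1,\dots,n$, and which geometric families admit polynomial-time approximation.

## References

[Addario-Berry *et al.*, 2010] Louigi Addario-Berry, Nicolas Broutin, Luc Devroye, and Gábor Lugosi. On combinatorial testing problems. *The Annals of Statistics*, 38(5), 2010.

[Arenas *et al.*, 2021] Marcelo Arenas, Luis Alberto Croquevielle, Rajesh Jayaram, and Cristian Riveros. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 68(6), 2021.

[Arias-Castro *et al.*, 2018] Ery Arias-Castro, Rui M. Castro, Ervin Tánczos, and Meng Wang. Distribution-free detection of structured anomalies: Permutation and rank-based scans. *Journal of the American Statistical Association*, 113(522), 2018.

[Ben-Sasson and Sudan, 2008] Eli Ben-Sasson and Madhu Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

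[Birman and Solomjak, 1967] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3), 1967.

[Dinur, 2007] Irit Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[Dwass, 1957] Meyer Dwass. Modified randomization tests for nonparametric hypotheses. *The Annals of Mathematical Statistics*, 28(1), 1957.

[Dyer, 2003] Martin Dyer. Approximate counting by dynamic programming. In *Proceedings of STOC*, 2003.

[Egorychev, 1981] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42(3), 1981.

[Falikman, 1981] D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29(6), 1981.

[Golikov *et al.*, 2026] Nikita Golikov, Vladimir Sukhov, Gennady Korotkevich, and Alexey Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853, 2026.

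[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56(1), 1960.

[He *et al.*, 2019] Hera Yu He, Kinjal Basu, Qingyuan Zhao, and Art B. Owen. Permutation p-value approximation via generalized Stolarsky invariance. *The Annals of Statistics*, 47(1), 2019.

[Impagliazzo *et al.*, 2001] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Ishihata and Maehara, 2019] Masakazu Ishihata and Takanori Maehara. Exact Bernoulli scan statistics using binary decision diagrams. In *Proceedings of IJCAI*, 2019.

[Jerrum *et al.*, 1986] Mark Jerrum, Leslie Valiant, and Vijay Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

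[Karp *et al.*, 1989] Richard Karp, Michael Luby, and Neal Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.

[Konheim and Weiss, 1966] Alan Konheim and Benjamin Weiss. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14(6), 1966.

[Kulldorff *et al.*, 2009] Martin Kulldorff, Lan Huang, and Kevin Konty. A scan statistic for continuous data based on the normal probability model. *International Journal of Health Geographics*, 8:58, 2009.

[Massart, 1990] Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3), 1990.

[Minato, 1993] Shin-ichi Minato. Zero-suppressed BDDs for set manipulation in combinatorial problems. In *Proceedings of DAC*, 1993.

[Peschel *et al.*, 2026] Stefanie Peschel, Anne-Laure Boulesteix, Erika von Mutius, and Christian L. Müller. permApprox: a general framework for accurate permutation p-value approximation. arXiv:2602.22975, 2026.

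[Sinclair and Jerrum, 1989] Alistair Sinclair and Mark Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82(1), 1989.

[Vandin *et al.*, 2015] Fabio Vandin, Alexandra Papoutsaki, Benjamin J. Raphael, and Eli Upfal. Accurate computation of survival statistics in genome-wide studies. *PLoS Computational Biology*, 11(5), 2015.
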